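\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\newcommand{\bg}{\mathbf{g}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bv}{\mathbf{v}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bQ}{\mathbf{Q}}
\newcommand{\cK}{\mathcal{K}}

\title{A SHORT CONVERGENCE PROOF FOR THE GRADIENT METHOD WITH 3 DIMENSIONAL QUADRATIC TERMINATION}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The NY gradient method of Xie, Liu, Sun and Yuan, with cycle length $T$, solves $3$ dimensional strictly convex quadratic problems within $2T+1$ iterations and converges $R$-linearly in every dimension. Short self-contained proofs of both properties are given. Termination is obtained by a dimension count. Linear convergence is obtained from one scalar inequality, which shows that each cycle multiplies $\bg^T\bH^{5-2T}\bg$ by at most $(1-1/\kappa)^3$, where $\bg$ is the gradient, $\bH$ is the Hessian and $\kappa$ is its condition number. Neither an induction over the eigenvalues nor a compactness argument is used. The resulting bound is explicit, does not depend on the dimension, and holds for every initial point.
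\end{abstract}

\section{Introduction}\label{sec1}

Many efficient gradient methods allow the objective value to increase, and this makes their convergence hard to prove even for quadratic functions. Consider the problem
\begin{equation}\label{prob}
\min_{\bx\in\mathbb{R}^n}\ f(\bx)=\frac12\bx^T\bH\bx+\mathbf{b}^T\bx,
\end{equation}
where $\bH$ is symmetric with eigenvalues $\lambda_1\ge\cdots\ge\lambda_n>0$, and let $\kappa=\lambda_1/\lambda_n$. With $\bg_k=\nabla f(\bx_k)$, a gradient step $\bx_{k+1}=\bx_k-\alpha_k\bg_k$ gives
\begin{equation}\label{rec}
\bg_{k+1}=(\bI-\alpha_k\bH)\bg_k.
\end{equation}

The oldest choice of $\alpha_k$ is the Cauchy stepsize
\begin{equation*}
\alpha_k^{SD}=\frac{\bg_k^T\bg_k}{\bg_k^T\bH\bg_k}\ge\frac1{\lambda_1}.
\end{equation*}
It makes $\bg_{k+1}$ orthogonal to $\bg_k$, and it gives $\bg_{k+1}=\mathbf{0}$ if $\bg_k$ is an eigenvector of $\bH$. Yuan \cite{Yuan} obtains termination in $2$ dimensions by inserting a stepsize $\alpha_k^Y$ between two Cauchy steps. Its reciprocal is the larger root of
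\begin{equation}\label{yuan}
\Big(\mu-\frac1{\alpha_{k-1}^{SD}}\Big)\Big(\mu-\frac1{\alpha_k^{SD}}\Big)=\beta_k,
\qquad \beta_k=\frac{\|\bg_k\|^2}{(\alpha_{k-1}^{SD})^2\|\bg_{k-1}\|^2}.
\end{equation}
The SDC method \cite{SDC} alternates a group of Cauchy steps with a group of steps sharing one Yuan stepsize.

Xie, Liu, Sun and Yuan \cite{NY} construct a $3$ dimensional analogue $\alpha_k^{NY}$ of the Yuan stepsize, which is recalled in Section \ref{sec2}. For a cycle length $T\ge3$, their NY method takes
\begin{equation}\label{method}
\alpha_k=\begin{cases}
\alpha_k^{SD}, & \operatorname{mod}(k,T)<2;\\
\alpha_k^{NY}, & \operatorname{mod}(k,T)=2;\\
\alpha_{k-1}, & \text{otherwise}.
\end{cases}
\end{equation}
Their main result on this method has two parts: it terminates within $2T+1$ iterations if $n=3$, and it terminates or converges $R$-linearly for every $n$ \cite[Theorems 3.1 and 3.2]{NY}. The second part is the harder one. It is proved there by estimating the terms in Cardano's formula, verifying a variant of Dai's Property A in two cases, and then appealing to the proof of \cite[Theorem 4.1]{Dai} with a changed constant.

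Dai's proof, like those in \cite{Raydan,DaiLiao} for the Barzilai--Borwein (BB) method, is an induction which controls the eigencomponents of the gradient one after another. More efficient forms of this induction give the rate $1-1/\kappa$ \cite{LiSun,LiHuang}. Recently Yang and Yuan have found two other routes for the BB method. One upgrades Raydan's convergence theorem to a linear rate by compactness \cite{YYcone}. The other uses a Lyapunov function formed from the two extreme eigencomponents \cite{YYlyap}. All these arguments are built for stepsizes determined by earlier gradients.

The closest precedent for our argument is due to Raydan and Svaiter \cite{RS}. They prove that the method which uses each Cauchy stepsize twice converges $Q$-linearly in the $\bH^{-1}$-norm of the error. The square of this norm is $\bg^T\bH^{-3}\bg$.

In this work their idea is extended to any number $m$ of repetitions and to stepsizes shorter than the Cauchy stepsize, with the weight $\bH^{1-2m}$. The extension takes a few lines, and it replaces both the estimates of \cite{NY} and the induction of \cite{Dai}. Section \ref{sec2} recalls the stepsize and its $5$-step termination. Section \ref{sec3} proves the two parts of the main result. Section \ref{sec4}, which is not needed for these proofs, discusses the constants, and Section \ref{sec5} concludes. The line search variant in \cite{NY} for general functions is not considered, since its analysis rests on the line search and not on the NY stepsize.

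\section{The NY Stepsize and $3$ Dimensional $5$-step Termination}\label{sec2}

In this section the stepsize is described through a Rayleigh quotient. This Krylov--Ritz view of the Yuan and NY stepsizes appears in \cite[Appendix B.1]{ZGY}, and the use of Ritz values as reciprocal stepsizes to obtain termination is known from \cite{Fletcher}.

Define $\cK_k=\operatorname{span}\{\bg_k,\bH\bg_k,\bH^2\bg_k\}$. Suppose that steps $k-2$ and $k-1$ are Cauchy steps and that $\bg_k\ne\mathbf{0}$. Since the stepsizes are nonzero, (\ref{rec}) gives
\begin{equation*}
\operatorname{span}\{\bg_{k-2},\bg_{k-1},\bg_k\}=\cK_{k-2}.
\end{equation*}
Let the columns of $\bQ$ be an orthonormal basis of this space, and let $\mu_1\ge\mu_2\ge\cdots$ be the eigenvalues of $\bA=\bQ^T\bH\bQ$. They do not depend on the basis.

If the space has dimension $3$, the definition in \cite{NY} is $\alpha_k^{NY}=1/\mu_1$, and Cardano's formula serves to evaluate it. Otherwise $\bg_k$ is parallel to $\bg_{k-2}$, and \cite{NY} takes $\alpha_k^{NY}=\alpha_k^Y$. This is again $1/\mu_1$. Indeed, in the basis $\bg_{k-1}/\|\bg_{k-1}\|$, $\bg_k/\|\bg_k\|$, the diagonal entries of $\bA$ are $1/\alpha_{k-1}^{SD}$ and $1/\alpha_k^{SD}$, and the off-diagonal entry is $-\sqrt{\beta_k}$ by (\ref{rec}). So (\ref{yuan}) is the characteristic equation of $\bA$. In both cases,
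\begin{equation}\label{ritz}
\frac1{\alpha_k^{NY}}=\mu_1=\max_{\mathbf{0}\ne\bv\in\cK_{k-2}}\frac{\bv^T\bH\bv}{\bv^T\bv}.
\end{equation}

Only two facts about the stepsize will be used.
\begin{itemize}
\item[(F1)] For every $n$, we have $1/\lambda_1\le\alpha_k^{NY}\le\alpha_k^{SD}$. This follows from (\ref{ritz}), because $\bg_k\in\cK_{k-2}$.
\item[(F2)] If $n=3$, then $\cK_{k-2}$ has a basis of eigenvectors of $\bH$, with eigenvalues $\mu_i$. This holds because $\cK_{k-2}$ is invariant under $\bH$ by the Cayley--Hamilton theorem, so that $\bH\bQ=\bQ\bA$.
\end{itemize}

The $5$-step termination of \cite[Section 2]{NY} follows at once from (F2). Let $n=3$, and after two Cauchy steps take $\alpha_2=1/\mu_1$ and $\alpha_3=1/\mu_2$. These steps remove two of the at most three eigencomponents of $\bg_2\in\cK_0$. Thus $\bg_4$ is zero or an eigenvector, and at most one more Cauchy step is needed.

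\section{Analysis of the NY Method}\label{sec3}

In this section method (\ref{method}) is applied to (\ref{prob}), with any $T\ge3$ and any initial point. It stops when $\bg_k=\mathbf{0}$. A positive stopping tolerance can only make it stop earlier.

\subsection{$3$ dimensional case}

\begin{theorem}\label{term}
If $n=3$, the NY method reaches the solution within $2T+1$ iterations.
\end{theorem}

\begin{proof}
Suppose that $\bg_0,\dots,\bg_{2T}$ are nonzero, and let $s\in\{0,T\}$. By (\ref{rec}),
\begin{equation*}
\cK_{s+T}=\Big[\prod_{k=s}^{s+T-1}(\bI-\alpha_k\bH)\Big]\cK_s.
\end{equation*}
The factors commute, and by (F2) the factor $\bI-\alpha_{s+2}^{NY}\bH$ annihilates a nonzero vector of $\cK_s$. Hence $\dim\cK_{s+T}<\dim\cK_s$, and so $\dim\cK_{2T}\le1$. Then $\bg_{2T}$ is an eigenvector of $\bH$, and the Cauchy step at $k=2T$ gives $\bg_{2T+1}=\mathbf{0}$.
\end{proof}

\subsection{$n$ dimensional case}

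For a positive integer $p$, define
\begin{equation*}
E_p(\bg)=\bg^T\bH^{-p}\bg.
\end{equation*}
The next lemma shows that $E_p$ contracts when one stepsize is used $m$ times in a row.

\begin{lemma}\label{key}
Let $m\ge1$ and $p\ge2m-1$ be integers. If $\bg\neq\mathbf{0}$ and $1/\lambda_1\le\alpha\le\bg^T\bg/\bg^T\bH\bg$, then
\begin{equation*}
E_p\big((\bI-\alpha\bH)^m\bg\big)\le\Big(1-\frac1\kappa\Big)E_p(\bg).
\end{equation*}
\end{lemma}

\begin{proof}
For $0\le t\le1$ we have $(1-t)^{2m-1}\le1-t\le1-t^p$. For $t\ge1$ we have $(t-1)^{2m-1}\le(t-1)t^{p-1}\le t^p-1$. Multiplying by $|1-t|$, we get
\begin{equation}\label{scalar}
(1-t)^{2m}\le(1-t)-t^p(1-t),\qquad t\ge0.
\end{equation}
Let $g^{(i)}$ be the coordinates of $\bg$ in an orthonormal eigenbasis of $\bH$. Put $t=\alpha\lambda_i$ in (\ref{scalar}), and bound the first term on the right by $1-\alpha\lambda_i\le1-1/\kappa$. Multiplying by $\lambda_i^{-p}(g^{(i)})^2$ and summing over $i$ gives
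\begin{equation}\label{sum}
E_p\big((\bI-\alpha\bH)^m\bg\big)\le\Big(1-\frac1\kappa\Big)E_p(\bg)-\alpha^p\big(\bg^T\bg-\alpha\,\bg^T\bH\bg\big).
\end{equation}
The last bracket is nonnegative by the upper bound on $\alpha$.
\end{proof}

\begin{theorem}\label{linear}
For every $n$, the NY method either terminates or $\|\bg_k\|$ tends to zero $R$-linearly. More precisely, each iterate with $k\ge1$ satisfies
\begin{equation}\label{bound}
\|\bg_k\|\le\kappa^{T-5/2}\Big(1-\frac1\kappa\Big)^{3k/(2T)}\|\bg_0\|.
\end{equation}
\end{theorem}

\begin{proof}
Let $p=2T-5$ and $\theta=1-1/\kappa$, and consider a cycle starting at $s=jT$. Lemma \ref{key} applies with $m=1$ to each of its two Cauchy steps. For $3\le r\le T$ we have
\begin{equation*}
\bg_{s+r}=(\bI-\alpha_{s+2}^{NY}\bH)^{r-2}\bg_{s+2},
\end{equation*}
and by (F1) the lemma applies with $m=r-2$. Therefore
\begin{equation}\label{cycle}
E_p(\bg_{s+r})\le\theta^{\min\{r,3\}}E_p(\bg_s)\le\theta^{3r/T}E_p(\bg_s),\qquad 1\le r\le T.
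\end{equation}
Applying this to successive cycles gives $E_p(\bg_k)\le\theta^{3k/T}E_p(\bg_0)$. Since $\lambda_1^{-p}\|\bg\|^2\le E_p(\bg)\le\lambda_n^{-p}\|\bg\|^2$, (\ref{bound}) follows.
\end{proof}

Theorems \ref{term} and \ref{linear} contain \cite[Theorems 3.1 and 3.2]{NY}. The assumption made there that $\bg_0$ has nonzero components along the two extreme eigenvectors is not needed.

\begin{remark}
The same proof gives $R$-linear convergence for any method which reuses each stepsize a bounded number of times, provided that the stepsize lies in $[1/\lambda_1,\alpha_k^{SD}]$ when it is first used. Cyclic steepest descent and SDC are examples. The BB method does not satisfy this condition, so Lemma \ref{key} does not replace the analyses of that method cited in Section \ref{sec1}.
\end{remark}

\section{The Constants in the Bound}\label{sec4}

In this section two complements to Theorem \ref{linear} are given.

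\subsection{Asymptotic rate}

A larger exponent $p$ gives the asymptotic rate $\theta=1-1/\kappa$ known from componentwise analyses \cite{LiSun,LiHuang}. Fix $\sigma\in(\theta,1)$, and choose an integer $p\ge2T-5$ such that $\theta^{2m}+1/p\le\sigma^{2m}$ for $1\le m\le T-2$. For these $m$,
\begin{equation}\label{scalar2}
(1-t)^{2m}\le\sigma^{2m}-t^p(1-t),\qquad t\ge1/\kappa.
\end{equation}
For $t\ge1$ this follows from (\ref{scalar}). For $t\le1$ it follows from $(1-t)^{2m}\le\theta^{2m}$ and
\begin{equation*}
p\,t^p(1-t)\le(1+t+\cdots+t^{p-1})(1-t)\le1.
\end{equation*}
With (\ref{scalar2}) in place of (\ref{scalar}), the factor $1-1/\kappa$ in (\ref{sum}) becomes $\sigma^{2m}$. The proof of Theorem \ref{linear} then gives $\|\bg_k\|\le\kappa^{p/2}\sigma^k\|\bg_0\|$. As $\sigma$ is arbitrary, a run that does not terminate satisfies $\limsup_{k\to\infty}\|\bg_k\|^{1/k}\le1-1/\kappa$.

\subsection{A $4$ dimensional example}

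Neither the exponent $2T-5$ in the weight nor the power $T-5/2$ in (\ref{bound}) can be lowered. Fix $T\ge3$ and $\eta>0$, take
\begin{equation*}
\bH=\operatorname{Diag}(\kappa,3,2,1),\qquad \bg_0=(\kappa^{-5/2-\eta},1,1,1)^T,
\end{equation*}
and let $\kappa\to\infty$. For $0\le j\le5$, the moments $c_j=\bg_0^T\bH^j\bg_0$ tend to $3^j+2^j+1$. These are the moments of the problem with Hessian $\operatorname{Diag}(3,2,1)$ and gradient $(1,1,1)^T$.

The stepsizes $\alpha_0$ and $\alpha_1$ are rational functions of $c_0,\dots,c_3$. By (\ref{ritz}), $1/\alpha_2$ is the largest generalized eigenvalue of the pair of matrices $(c_{i+j+1})_{i,j=0}^2$ and $(c_{i+j})_{i,j=0}^2$, and the second matrix has a positive definite limit. Hence the three stepsizes tend to those of the $3$ dimensional problem, which are positive. The first component of $\bg_T$ therefore has modulus
\begin{equation*}
\kappa^{-5/2-\eta}\,|1-\alpha_0\kappa|\,|1-\alpha_1\kappa|\,|1-\alpha_2\kappa|^{T-2}\sim C\kappa^{T-5/2-\eta},\qquad C>0,
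\end{equation*}
while $\|\bg_0\|\le2$. Since $\eta$ is arbitrary, no smaller power of $\kappa$ is possible in (\ref{bound}).

Moreover, if $0\le q<2T-5$ and $\eta$ is small, then $\bg_T^T\bH^{-q}\bg_T\to\infty$ while $\bg_0^T\bH^{-q}\bg_0\le4$. In particular, the case $q=1$ shows that for $T\ge4$ the objective value can increase over a whole cycle.

\section{Conclusion}\label{sec5}

The termination and the $R$-linear convergence of the NY method are derived from the fact that $1/\alpha_k^{NY}$ is the largest Rayleigh quotient on the span of the last three gradients. In $3$ dimensions this span is invariant, and it loses a dimension in each cycle. In any dimension it contains the current gradient, so the stepsize is no longer than the Cauchy stepsize. Inequality (\ref{scalar}) then shows that every cycle contracts one fixed norm of the gradient, by a factor that depends only on the condition number.

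\end{document}
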